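\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\fe}{\mathsf{e}}
\newcommand{\fd}{\mathsf{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{Visibility of collision times\\ in one-dimensional log-gases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Dyson model with finitely many particles, started from distinct positions, in the range $0<k<1/2$ of the coupling where particles collide. Hufnagel and Andraus proved that the collision times have Hausdorff dimension $1/2-k$, and compared this number to an order parameter. We ask whether these times can still be found when the system is only partly observed. For $k\le 1/10$, the trajectory of a single particle determines all of its collision times. For $k\ge 1/5$, the joint law of any family of non-adjacent particles on a finite time interval is absolutely continuous with respect to Wiener measure, and it is impossible to tell with certainty from them that a collision has occurred. When all particles are observed with additive Brownian noise of variance $\sigma^2$, the two behaviors are separated by a critical level $\sigma_c(k)\in(0,\infty)$ that does not depend on the number of particles, and $\sigma_c(k)^2\sim 1/(\pi k)$ as $k\to0$. The proofs turn the dimension of the collision times into an integrability exponent for a likelihood ratio, and combine this with hypercontractivity and a Hardy inequality in a wedge.
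\end{abstract}

\section{Introduction and main results}

The Dyson model describes $N\ge2$ Brownian particles on the line with logarithmic repulsion,
\begin{equation}\label{eq:dyson}
\ud X_{t,i}=\ud B_{t,i}+k\sum_{j\ne i}\frac{\ud t}{X_{t,i}-X_{t,j}},\qquad i=1,\dots,N,
\end{equation}
where $2k>0$ is the inverse temperature. C\'epa and L\'epingle \cite{CL97} constructed its unique strong solution in the closure of the Weyl chamber $W=\{x_1<\dots<x_N\}$. Particles collide exactly when $k<1/2$. In that range, Hufnagel and Andraus \cite{HA21} showed that the collision times have Hausdorff dimension $1/2-k$, the value known for the zeros of a Bessel process \cite{LX98}. They later treated all reduced root systems \cite{HA23}. Andraus, Hufnagel and Ma\l ecki \cite{AHM25} allowed variable coefficients and proved that only one pair collides at a time, and Assiotis and Suzuki \cite{AS26} found the same collision threshold for the infinite diffusion associated with the $\mathrm{Sine}_\beta$ process. A recent survey is \cite{AHMM26}.

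In \cite{HA21} the dimension plays the role of an order parameter, and the whole range $0<k<1/2$ is viewed as one liquid-like phase. To measure this order parameter one has to locate the collisions, which is trivial if two neighbors are recorded exactly. The objective of this paper is to find out how much less information is enough. A colliding particle receives a drift of the form $k/(\text{gap})$, but an observer who does not see its neighbor must separate this drift from the particle's own Brownian motion. It turns out that this is possible in one part of the colliding region and impossible in another.

\begin{theorem}\label{th:one}
Let $N\ge2$, $X_0=x\in W$ and $0<T<\infty$.
\begin{enumerate}
\item[(a)] Let $0<k\le 1/10$. For each $i$, the set of times in $[0,T]$ at which particle $i$ collides is almost surely a measurable function of $(X_{t,i})_{t\le T}$. On the event that this set is not empty, the law of $(X_{t,i}-x_i)_{t\le T}$ is singular with respect to Wiener measure.
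\item[(b)] Let $k_0\le k<1/2$, where $k_0:=2/(5+4\sqrt2)=0.187\ldots<1/5$, and let $I$ be a non-empty set of labels, no two of them consecutive. The law of $(X_{t,i}-x_i)_{t\le T,\,i\in I}$ is absolutely continuous with respect to Wiener measure, and almost surely
\[
\PP\big(\text{no collision occurs in }[0,T]\ \big|\ (X_{t,i})_{t\le T,\,i\in I}\big)>0 .
\]
\end{enumerate}
\end{theorem}

Collisions in $[0,T]$ have positive probability, because each gap is dominated by a multiple of a Bessel process that hits zero \cite[Lemma 4.3]{HA23}. Part (b) therefore shows that they cannot be recovered even if every second particle is watched.

Both parts come from a threshold phenomenon for linear observations. Let $A$ be a real $m\times N$ matrix of operator norm at most one, let $B'$ be an independent standard Brownian motion in $\mathbb R^m$, and put
\[
O_t:=A(X_t-x)+(\mathrm{Id}-AA^{\mathsf T})^{1/2}B'_t .
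\]
Without the drift in \eqref{eq:dyson}, $O$ would be a standard Brownian motion. For $1\le i<N$, with $e_1,\dots,e_N$ the standard basis, define
\[
n_i:=\frac{e_{i+1}-e_i}{\sqrt2},\qquad r_i:=\|An_i\|^2\in[0,1],\qquad \cC_i:=\{t:X_{t,i}=X_{t,i+1}\}.
\]
The number $r_i$ measures how much of the $i$th gap enters the observation. It equals $1/2$ when exactly one of the two particles is recorded.

\begin{theorem}\label{th:main}
For each $0<k<1/2$ there is a number $r_c=r_c(k)\in(0,1)$ with
\begin{equation}\label{eq:bounds}
\frac{\pi k}{1+5k}\le r_c(k)\le \pi k\,\frac{1+2k}{1-2k},
\end{equation}
and an interval $\mathcal V(k)$, equal to $(r_c,1]$ or $[r_c,1]$, with the following property. Take any $N\ge2$, $x\in W$ and $A$ as above, and let $\cC^*$ be the union of the sets $\cC_i$ for which $r_i\in\mathcal V(k)$. Then, for $0\le s<t<\infty$, the path $(O_{s+u}-O_s)_{u\le t-s}$
\begin{enumerate}
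\item[(a)] lies almost surely in a fixed Wiener-null Borel set on the event $\{\cC^*\cap(s,t)\ne\emptyset\}$;
\item[(b)] has a law absolutely continuous with respect to Wiener measure on the complementary event.
\end{enumerate}
In particular, $\cC^*$ is almost surely a measurable function of $O$.
\end{theorem}

The choice $A=(1+\sigma^2)^{-1/2}\,\mathrm{Id}$ amounts to observing $X+\sigma B'$. Put $\sigma_c(k)^2:=1/r_c(k)-1$. For $\sigma<\sigma_c(k)$ the noisy record determines all collision times exactly. For $\sigma>\sigma_c(k)$ its law on finite intervals is absolutely continuous with respect to that of a noisy record of free particles. The bounds \eqref{eq:bounds} agree to leading order, so
\[
\sigma_c(k)^2=\frac1{\pi k}+O(1)\qquad (k\to0).
\]

We know of no earlier treatment of this question for the Dyson model. The closest work concerns random coin tossing, in which a biased coin is used at the times of a hidden renewal process and a fair coin otherwise. Harris and Keane \cite{HK97} gave a second-moment condition for absolute continuity in that model, and Levin, Pemantle and Peres \cite{LPP01} showed that there can be a phase transition in the bias. Lemma~\ref{lm:scan} below adapts the idea of \cite{LPP01} of searching for rare patterns near the hidden set. We use it to show that a likelihood ratio, if it exists at all, lies in $L^p$ for all $p<1/(1-\alpha)$, where $\alpha=1/2-k$ is the collision dimension. This parallels the higher integrability of directed polymers in weak disorder, due to Junk \cite{Junk22}; see also \cite{JL24}. Nelson's hypercontractivity theorem \cite{Nelson73} then converts a divergent second moment into singularity, at the cost of the factor $(1+2k)/(1-2k)$ in \eqref{eq:bounds}.

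Section~\ref{sc:setting} introduces a one-gap model and a quadratic form which governs its second moment. The upper and lower bounds on $r_c$ are proved in Sections~\ref{sc:upper} and~\ref{sc:lower}. Section~\ref{sc:N} transfers them to $N$ particles, and Section~\ref{sc:end} lists what remains open.

\section{Setting, definitions, and properties}\label{sc:setting}

Throughout, $0<k<1/2$ and $\alpha:=1/2-k$. We write $\WW$ for Wiener measure, with the dimension and time horizon given by the context, and $\omega$ for the coordinate process.

\subsection{A Bessel process observed in noise}

Under $\PP^y$, let $Y\ge0$ solve $\ud Y_t=\ud B_t+k\,\ud t/Y_t$ with $Y_0=y$. Let $\mu(\ud y):=y^{2k}\ud y$, and let $\cD$ be the space of restrictions to $[0,\infty)$ of real smooth compactly supported functions on $\mathbb R$. Inner products of functions refer to $\mu$ or $\mu\otimes\mu$. We use the following classical facts; see \cite[Chapter XI]{RY} and, for (B2), \cite{LX98}.
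\begin{itemize}
\item[(B1)] $Y$ is a strong Markov process with Brownian scaling. Its zero set is almost surely unbounded, and meets any given time interval with positive probability.
\item[(B2)] Almost surely, if $Y$ has a zero in $[0,T)$, then its zeros in $[0,T]$ form a set of Hausdorff dimension $\alpha$.
\item[(B3)] Under $\PP^0$, $Y_1$ has law $\nu(\ud y)=c\,e^{-y^2/2}\mu(\ud y)$. By scaling, the law of $Y_u$ dominates the measure $\nu/2$ for $1\le u\le2$.
\item[(B4)] The semigroup $P_t$ of $Y$ is self-adjoint on $L^2(\mu)$. Its Dirichlet form is the closure of $\fe(f,g):=\frac12\int f'g'\,\ud\mu$ on $\cD$.
\end{itemize}

For $r\in[0,1]$ and an independent one-dimensional Brownian motion $B'$, set
\[
U_t:=\sqrt r\,(Y_t-Y_0)+\sqrt{1-r}\,B'_t .
\]
Let $Q^r$ be the law of $U$ on $[0,1]$ when $Y_0$ has law $\nu$. We call $r$ \emph{hidden} if $Q^r\ll\WW$, and then denote the density by $Z^r$. Otherwise we call $r$ \emph{visible}. Let $\mathcal V(k)$ be the set of visible values and $r_c(k)$ the supremum of the hidden ones.

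The Mehler operator is $\mathcal M_\theta Z(\omega):=\int Z(\theta\omega+\sqrt{1-\theta^2}\,\omega')\,\WW(\ud\omega')$ for $0\le\theta\le1$. Nelson's theorem \cite{Nelson73} gives
\begin{equation}\label{eq:nelson}
\|\mathcal M_\theta Z\|_{L^2(\WW)}\le\|Z\|_{L^p(\WW)}\qquad\text{if }1<p\le2\text{ and }\theta^2\le p-1 .
\end{equation}

\begin{lemma}\label{lm:basic}
Let $r$ be hidden.
\begin{enumerate}
\item[(i)] For $0\le\theta\le1$, the value $\theta^2r$ is hidden and $Z^{\theta^2r}=\mathcal M_\theta Z^r$.
\item[(ii)] If $r<1$, then for every $y>0$ and $T<\infty$ the law of $U$ on $[0,T]$ under $\PP^y$ is absolutely continuous with respect to $\WW$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $B''$ is a further independent Brownian motion, then $\theta U+\sqrt{1-\theta^2}B''$ has law $Q^{\theta^2r}$. Its density is $\mathcal M_\theta Z^r$ because $\mathcal M_\theta$ is symmetric.

(ii) By scaling, $\int_0^\infty\PP^z(U\in G)\,\ud z=0$ for every Wiener-null set $G$ of paths on any finite horizon. Fix $0<\delta<T$, and restrict to the event that $Y$ has no zero in $[0,\delta]$. There, by Girsanov's theorem, the law of $Y|_{[0,\delta]}$ is absolutely continuous with respect to that of Brownian motion from $y$. If $Y$ were Brownian, $Y_\delta$ would be a non-degenerate Gaussian variable given $U|_{[0,\delta]}$, since $r<1$. Hence the law of $(U|_{[0,\delta]},Y_\delta)$ on this event is absolutely continuous with respect to $\WW\otimes\ud z$. The Markov property at $\delta$ and Fubini's theorem show that $U|_{[0,T]}$ almost surely avoids any given Wiener-null set on this event. Now let $\delta\downarrow0$.
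\end{proof}

Since $0$ is hidden, (i) shows that $\mathcal V(k)$ is $(r_c,1]$ or $[r_c,1]$. For $f,g\in\cD$ we will also use the finite signed measures on $C[0,1]$ given by
\[
Q_{f,g}(G):=\int f(y)\,\EE^y[g(Y_1);\,U\in G]\,\mu(\ud y).
\]

\subsection{A quadratic form for two copies of the gap}

For $f,g\in\cD$, integration by parts gives
\[
\fd(f,g):=\frac12\int(fg'-f'g)\,\ud\mu=\int f\Big(g'+\frac ky\,g\Big)\ud\mu .
\]
On the algebraic tensor product $\cD\otimes\cD$ we define a symmetric bilinear form by
\begin{equation}\label{eq:form}
\cE_r(f\otimes\tilde f,g\otimes\tilde g):=\fe(f,g)\ip{\tilde f}{\tilde g}+\ip fg\fe(\tilde f,\tilde g)-r\,\fd(f,g)\fd(\tilde f,\tilde g).
\end{equation}
We abbreviate $\cE_r(F,F)$ to $\cE_r(F)$, and write $\cE_r\ge0$ if this is non-negative for all $F\in\cD\otimes\cD$.

For $r<1$, let $\xi\in[\pi/2,\pi)$ satisfy $\cos\xi=-r$. We parametrize the quadrant by $R>0$ and $|\psi|<\xi/2$ through
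\[
y=R\sin(\xi/2+\psi),\qquad z=R\sin(\xi/2-\psi).
\]
Then $yz=R^2S(\psi)$, where $S(\psi):=(\cos2\psi+r)/2$ vanishes at $\pm\xi/2$ and $S'=-\sin2\psi$.

\begin{lemma}\label{lm:polar}
For $r<1$ and $F\in\cD\otimes\cD$,
\begin{align}
\cE_r(F)&=\frac12\iint\Big(F_y^2+F_z^2+2rF_yF_z-\frac{2rk^2}{yz}F^2\Big)(yz)^{2k}\,\ud y\,\ud z\label{eq:cart}\\
&=\frac{\sin\xi}2\iint\Big(R^2F_R^2+F_\psi^2-\frac{2rk^2}{S}F^2\Big)R^{4k-1}S^{2k}\,\ud R\,\ud\psi .\label{eq:polar}
\end{align}
\end{lemma}

\begin{proof}
Integrals here are with respect to $\mu\otimes\mu$, and boundary terms vanish because $k>0$. Put $J:=\int F^2/(yz)$. Then $\int FF_y/z=\int FF_z/y=-kJ$ and $\int FF_{yz}=-\int F_yF_z+2k^2J$. Consequently
\[
\int F\,(\partial_y+k/y)(\partial_z+k/z)F=-\int F_yF_z+k^2J,
\]
which proves \eqref{eq:cart}. The change of variables has Jacobian $R\sin\xi$ and turns $F_y^2+F_z^2+2rF_yF_z$ into $F_R^2+R^{-2}F_\psi^2$.
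\end{proof}

\section{Upper bound}\label{sc:upper}

\begin{theorem}\label{th:upper}
We have $r_c(k)<1$ and $r_c(k)\le\pi k(1+2k)/(1-2k)$.
\end{theorem}

The first lemma is where the Hausdorff dimension enters. Among $1/h$ windows of length $h$, about $h^{-\alpha}$ lie next to a zero of $Y$. So a pattern of Wiener probability $w$ gives the zeros away if its probability near a zero is much larger than $w^\alpha$.

\begin{lemma}\label{lm:scan}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] $r$ is visible.
\item[(ii)] There are $\gamma\in(0,\alpha)$, positive numbers $w_n\to0$ and Borel sets $G_n\subset C[0,1]$ such that $\WW(G_n)\le w_n$ and $Q^r(G_n)\ge w_n^\gamma$.
\item[(iii)] For each $T>0$ there is a Wiener-null Borel set $G\subset C[0,T]$ such that, for every $y\ge0$, we have $U|_{[0,T]}\in G$ $\PP^y$-almost surely on the event that $Y$ has a zero in $[0,T)$.
\end{enumerate}
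\end{lemma}

\begin{proof}
Statement (i) implies (ii), with every $G_n$ equal to one null set of positive $Q^r$-measure. Statement (iii) implies (i) by (B1).

Assume (ii). Passing to a subsequence, we may suppose that $w_n\le2^{-n}$. Choose $\gamma/\alpha<b<1$ and $\gamma/b<a<\alpha$, and set $h=h_n:=w_n^b$ and $M=M_n:=\lceil h_n^{-a}\rceil$. For $s\in h\mathbb N$, call the window $[s,s+h]$ \emph{marked} if
\[
\big(h^{-1/2}(\omega_{s+hu}-\omega_s)\big)_{u\le1}\in G_n .
\]
Let $G$ be the set of paths that have a marked window in $[0,T]$ for infinitely many $n$. For given $n$, such a window exists with Wiener probability at most $Tw_n^{1-b}$. Hence $\WW(G)=0$ by the Borel--Cantelli lemma.

Now take $\omega=U$ under $\PP^y$, and fix $n$. Let $\tau_1$ be the first zero of $Y$. Given $\tau_j$, let $s_j$ be the multiple of $h$ in $[\tau_j+h,\tau_j+2h)$, and let $\tau_{j+1}$ be the first zero from time $s_j+h$ on. All these times are finite by (B1). By (B3), the conditional law of $Y_{s_j}/\sqrt h$ given the past at $\tau_j$ dominates $\nu/2$. So $[s_j,s_j+h]$ is marked with conditional probability at least $w_n^\gamma/2$, and the outcome is known at time $\tau_{j+1}$. The probability that none of the first $M$ of these windows is marked is therefore at most
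\[
\exp(-Mw_n^\gamma/2)\le\exp(-w_n^{\gamma-ab}/2).
\]
This is summable in $n$, since $\gamma<ab$. Thus, almost surely, $[0,\tau_{M+1}]$ contains a marked window for all large $n$.

If $\tau_{M+1}>T$, the zeros in $[0,T]$ are covered by the $M$ intervals $[\tau_j,\tau_j+3h]$. The numbers $M_n(3h_n)^a$ are bounded, so if this happens for infinitely many $n$, these zeros have Hausdorff dimension at most $a<\alpha$. By (B2), this is almost surely excluded when $Y$ has a zero in $[0,T)$. This proves (iii).
\end{proof}

\begin{lemma}\label{lm:Lp}
If $r$ is hidden, then $Z^r\in L^p(\WW)$ for all $1\le p<1/(1-\alpha)=2/(1+2k)$.
\end{lemma}

\begin{proof}
Fix $\gamma\in(0,\alpha)$. Since statement (ii) of Lemma~\ref{lm:scan} fails, $Q^r(G)\le\WW(G)^\gamma$ whenever $\WW(G)$ is small enough. For large $\lambda$ this gives
\[
\lambda\,\WW(Z^r>\lambda)\le Q^r(Z^r>\lambda)\le\WW(Z^r>\lambda)^\gamma,
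\]
that is, $\WW(Z^r>\lambda)\le\lambda^{-1/(1-\gamma)}$. Let $\gamma\uparrow\alpha$.
\end{proof}

The next two lemmas show that the density cannot be square integrable once $r>\pi k$.

\begin{lemma}\label{lm:L2}
If $r$ is hidden and $Z^r\in L^2(\WW)$, then $\cE_r\ge0$.
\end{lemma}

\begin{proof}
Suppose that $\cE_r(F)<0$. Take a singular value decomposition $F=\sum_ja_jf_j\otimes g_j$, with $a_j>0$ and finite orthonormal families $(f_j)$ and $(g_j)$ in $\cD$. By \eqref{eq:form} and the inequality $2uv\le u^2+v^2$,
\[
2\cE_r(F)\ge\cE_r\Big(\sum_ja_jf_j\otimes f_j\Big)+\cE_r\Big(\sum_ja_jg_j\otimes g_j\Big).
\]
After renaming, we may therefore assume that $F=\sum_jf_j\otimes f_j$ and $\|F\|=1$.

For $h>0$ define
\[
K_hg(y):=h^{-1/2}\,\EE^y[(Y_h-y)g(Y_h)],\qquad \mathcal T_h:=P_h\otimes P_h+rK_h\otimes K_h .
\]
Since $\EE^yY_h^2=y^2+(1+2k)h$ and $\EE^yY_h\ge y$, we have $\EE^y(Y_h-y)^2\le2h$. Hence $(K_hg)^2\le2P_h(g^2)$, and $K_h$ is bounded on $L^2(\mu)$. It is antisymmetric by reversibility, so $\mathcal T_h$ is bounded and self-adjoint. For $f,g\in\cD$, (B4) gives $\ip f{P_hg}=\ip fg-h\,\fe(f,g)+o(h)$ as $h\to0$. It follows that
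\[
\ip f{K_hg}=h^{-1/2}\big(\ip f{P_h(yg)}-\ip{yf}{P_hg}\big)=h^{1/2}\fd(f,g)+o(h^{1/2}),
\]
and so $\ip F{\mathcal T_hF}=1-h\,\cE_r(F)+o(h)$. Fix $h$ such that $\lambda:=\ip F{\mathcal T_hF}>1$.

For even $n\ge1/h$, put $\varepsilon:=(nh)^{-1/2}$, $f_j^\varepsilon:=f_j(\cdot/\varepsilon)$ and $F^\varepsilon:=\sum_jf_j^\varepsilon\otimes f_j^\varepsilon$. Scaling gives $\|F^\varepsilon\|^2=\varepsilon^{2+4k}$ and $\ip{F^\varepsilon}{\mathcal T_{1/n}F^\varepsilon}=\lambda\|F^\varepsilon\|^2$. By Jensen's inequality for the spectral measure,
\begin{equation}\label{eq:blow}
\ip{F^\varepsilon}{\mathcal T_{1/n}^nF^\varepsilon}\ge(nh)^{-1-2k}\lambda^n\longrightarrow\infty .
\end{equation}

On the other hand, the functions $\chi_\Lambda:=\prod_{l\in\Lambda}\sqrt n\,(\omega_{l/n}-\omega_{(l-1)/n})$, for $\Lambda\subset\{1,\dots,n\}$, are orthonormal in $L^2(\WW)$. The increments of $B'$ are independent and centered, so the Markov property gives
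\[
\int\chi_\Lambda\,\ud Q_{f,g}=r^{|\Lambda|/2}\ip f{T_1\cdots T_ng},
\]
where $T_l=K_{1/n}$ for $l\in\Lambda$ and $T_l=P_{1/n}$ otherwise. The sum of the squares of these numbers over all $\Lambda$ is $\ip{f\otimes f}{\mathcal T^n_{1/n}(g\otimes g)}$. The functions $f_j^\varepsilon$ are uniformly bounded and have uniformly bounded supports. Hence each $Q_{f_i^\varepsilon,f_j^\varepsilon}$ has a density bounded in absolute value by $CZ^r$, with $C$ independent of $n$. Bessel's inequality, summed over $i$ and $j$, now bounds the left side of \eqref{eq:blow} by a constant times $\|Z^r\|^2_{L^2(\WW)}$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lm:neg}
If $\pi k<r<1$, then $\cE_r(F)<0$ for some $F\in\cD\otimes\cD$.
\end{lemma}

\begin{proof}
Put $J_0:=\int S^{2k}\ud\psi$, $J_1:=\int S^{2k-1}\ud\psi$ and $u:=2|\psi|$. The function $u\sin u+\cos u$ has derivative $u\cos u$, so its maximum on $[0,\pi]$ is $\pi/2$. Hence $u\sin u\le\pi/2+r-2S$. Integrating $(\psi S^{2k})'$ over $(-\xi/2,\xi/2)$, we obtain
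\[
J_0=k\int u\sin u\;S^{2k-1}\,\ud\psi\le k(\pi/2+r)J_1-2kJ_0 .
\]
Since $\pi k<r$, this gives
\begin{equation}\label{eq:J}
2J_0\le\frac{\pi k+2kr}{1+2k}\,J_1<rJ_1 .
\end{equation}
Take $F=R^{-2k}\phi(\delta\log R)$, where $\phi\ne0$ is smooth and compactly supported. The right side of \eqref{eq:polar} is then a positive multiple of
\[
\Big(4k^2+\delta^2\,\frac{\int\phi'^2}{\int\phi^2}\Big)J_0-2rk^2J_1,
\]
which is negative for small $\delta$ by \eqref{eq:J}. Finally, approximate $F$ in $C^1$ by polynomials in $(y,z)$ multiplied by a fixed product cutoff. These functions lie in $\cD\otimes\cD$, and the integral \eqref{eq:cart} is continuous along the approximation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $r$ be hidden and $\theta^2<(1-2k)/(1+2k)$. Choose $p>1$ with $1+\theta^2\le p<2/(1+2k)$. By Lemma~\ref{lm:Lp}, Lemma~\ref{lm:basic}(i) and \eqref{eq:nelson}, the density $Z^{\theta^2r}$ lies in $L^2(\WW)$. Lemmas~\ref{lm:L2} and~\ref{lm:neg} force $\theta^2r\le\pi k$. Letting $\theta^2$ increase to $(1-2k)/(1+2k)$ proves the second bound.

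To prove $r_c<1$, let $q>0$ be the $\PP^0$-probability of a zero in $[1/2,1]$. Fix $\eta\in(0,1/2)$ with $(2\eta)^{\alpha/2}\le q^2/4$. Let $G_n$ be the set of paths on $[0,n]$ whose minimum over $[j-1,j]$ lies in $[-\eta,\eta]$ for each $j=1,\dots,n$. The minimum of a Brownian motion over a unit interval has a density bounded by one, so $\WW(G_n)\le(2\eta)^n=:w_n$.

Start $Y$ so that $Y_0/\sqrt n$ has law $\nu$. Then $U\in G_n$ if the following three events occur.
\begin{itemize}
\item $Y_0\le\eta/2$ and $Y$ has a zero in $[0,1]$. This has probability at least $c/n$, where $c=c(\eta,k)>0$.
\item The first zero is followed by $2n$ further zeros with successive spacings in $[1/2,1]$. This has conditional probability at least $q^{2n}$.
\item $\sqrt{1-r}\,|B'|\le\eta/2$ on $[0,n]$. This is independent of $Y$ and has probability at least $\exp(-\pi^2(1-r)n/(2\eta^2))$.
\end{itemize}
Choose $r<1$ so close to one that the last bound is at least $2^{-n}$. For large $n$ the product of the three bounds exceeds $(q^2/4)^n\ge w_n^{\alpha/2}$. After rescaling $[0,n]$ to $[0,1]$, this is statement (ii) of Lemma~\ref{lm:scan}. Hence $r$ is visible.
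\end{proof}

\section{Lower bound}\label{sc:lower}

\begin{theorem}\label{th:lower}
The value $r=\pi k/(1+5k)$ is hidden. If $k\ge k_0$, then $r=1/2$ is hidden.
\end{theorem}

We first show that positivity of the form produces a density. To avoid the singular drift, we use a finite-dimensional approximation of the linear (Zakai) equation of filtering theory, and identify the limit by its Fourier transform.

\begin{lemma}\label{lm:galerkin}
If $\cE_r\ge0$, then $r$ is hidden.
\end{lemma}

\begin{proof}
Fix $f,g\in\cD$. Choose finite-dimensional spaces $V_1\subset V_2\subset\dots\subset\cD$, with $f,g\in V_1$, whose union is dense in $\cD$ for the form norm of $\fe$. Let $\Pi_n$ be the orthogonal projection of $L^2(\mu)$ onto $V_n$. Define operators on $V_n$ by $\ip u{L_nv}=\fe(u,v)$ and $\ip u{D_nv}=\fd(u,v)$. Under $\WW$, solve the matrix It\^o equation
\[
\ud\Xi_t=\Xi_t\big(-L_n\,\ud t+\sqrt r\,D_n\,\ud\omega_t\big),\qquad\Xi_0=\mathrm{Id},
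\]
and set $Z_n:=\ip f{\Xi_1g}$. It\^o's formula gives
\[
\EE_\WW[\Xi_1\otimes\Xi_1]=\exp\big(-(L_n\otimes\mathrm{Id}+\mathrm{Id}\otimes L_n-rD_n\otimes D_n)\big).
\]
The operator in the inner parentheses is symmetric and represents $\cE_r$ on $V_n\otimes V_n$, so it is non-negative. Therefore $\EE_\WW Z_n^2\le\|f\|^2\|g\|^2$, and a subsequence of $(Z_n)$ converges weakly in $L^2(\WW)$ to some $Z$. We claim that $Z$ is a density for $Q_{f,g}$.

Complexify all spaces. For $\theta\in\mathbb R$, define the non-negative self-adjoint operator $H_\theta$ by
\[
e^{-tH_\theta}v(y)=e^{-\ii\theta y}P_t(e^{\ii\theta\,\cdot}v)(y)=\EE^y\big[e^{\ii\theta(Y_t-y)}v(Y_t)\big].
\]
Its quadratic form is $\frac12\int|v'+\ii\theta v|^2\ud\mu$, whose form norm is equivalent to that of $\fe$. Thus $\bigcup_nV_n$ is a form core. On $V_n$ the form is represented by
\[
H_{\theta,n}=L_n-\ii\theta D_n+\theta^2/2 .
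\]
The vector $(1+H_{\theta,n})^{-1}\Pi_nv$ is the orthogonal projection of $(1+H_\theta)^{-1}v$ onto $V_n$ in the form norm of $H_\theta$. Hence $(1+H_{\theta,n})^{-1}\Pi_n\to(1+H_\theta)^{-1}$ strongly. For $t>0$, apply the continuous function on $[0,1]$ that equals $e^{-t(1/s-1)}$ at $s>0$ and vanishes at $0$. This yields
\begin{equation}\label{eq:strong}
e^{-tH_{\theta,n}}\Pi_n\longrightarrow e^{-tH_\theta}\quad\text{strongly}.
\end{equation}

Let $\phi$ be a real step function on $[0,1]$, with values $\phi_l$ on consecutive intervals of lengths $t_l$. Put $\kappa:=\exp(-\frac{1-r}2\int_0^1\phi^2)$. By It\^o's formula on each interval, and then \eqref{eq:strong},
\[
\EE_\WW\big[Z_n\,e^{\ii\int\phi\,\ud\omega}\big]
=\kappa\,\Big\langle f,\prod_le^{-t_lH_{\sqrt r\phi_l,n}}g\Big\rangle
\longrightarrow\kappa\,\Big\langle f,\prod_le^{-t_lH_{\sqrt r\phi_l}}g\Big\rangle ,
\]
where the factors are in chronological order from left to right. By the Markov property, the limit equals $\int e^{\ii\int\phi\,\ud\omega}\,\ud Q_{f,g}$. These Fourier transforms determine a finite signed measure on paths starting at zero, which proves the claim.

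Finally, let non-negative $f$ and $g$ increase to $1$. We get $\int\PP^y(U\in G)\,\mu(\ud y)=0$ whenever $\WW(G)=0$, so $Q^r\ll\WW$.
\end{proof}

\begin{lemma}\label{lm:hardy}
Let $r<1$, and suppose that $v\in C^1[-\xi/2,\xi/2]$ satisfies
\begin{equation}\label{eq:riccati}
4k^2-v'-v^2+\frac{2kv\sin2\psi-2rk^2}{S}\ge0\qquad\text{for }|\psi|<\xi/2 .
\end{equation}
Then $\cE_r\ge0$.
\end{lemma}

\begin{proof}
Expand the non-negative integrals $\int(RF_R+2kF)^2R^{4k-1}\ud R$ and $\int(F_\psi-vF)^2S^{2k}\ud\psi$, and integrate the cross terms by parts. The boundary terms vanish, and we obtain
\begin{align*}
\int R^2F_R^2\,R^{4k-1}\,\ud R&\ge4k^2\int F^2R^{4k-1}\,\ud R,\\
\int F_\psi^2\,S^{2k}\,\ud\psi&\ge\int\Big(-v'-v^2+\frac{2kv\sin2\psi}S\Big)F^2S^{2k}\,\ud\psi .
\end{align*}
Insert both inequalities in \eqref{eq:polar}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
By the two lemmas, it suffices to solve \eqref{eq:riccati}.

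First let $r=\pi k/(1+5k)$. Then $r<1/2$, so $\xi\in[\pi/2,2\pi/3]$. On this interval $\xi\sin\xi$ is concave, with endpoint values $\pi/2$ and $\pi/\sqrt3$, so $\xi\sin\xi\ge\pi/2$. The function $u\sin u+2\cos u$ is decreasing on $[0,\pi]$. Hence, with $u=2|\psi|$,
\[
u\sin u\ge\xi\sin\xi-2(\cos u-\cos\xi)\ge\pi/2-4S .
\]
Take $v=c\psi$ with $c:=4rk/\pi=4k^2/(1+5k)$. Then
\[
2kv\sin2\psi-2rk^2=kc\,(u\sin u-\pi/2)\ge-4kcS,
\]
and $c\psi^2\le(2k/\pi)(\pi/3)^2\le k$. The left side of \eqref{eq:riccati} is therefore at least $4k^2-c(1+5k)=0$.

Next let $r=1/2$, so that $\xi=2\pi/3$. Take $v=k\tan(\psi/2)$, and write $s=\cos\psi\in(1/2,1]$. Then
\[
S=s^2-\frac14,\qquad v'=\frac k{1+s},\qquad v^2=k^2\,\frac{1-s}{1+s},\qquad 2kv\sin2\psi-k^2=-k^2(2s-1)^2 .
\]
The left side of \eqref{eq:riccati} equals
\[
\frac{8k^2}{2s+1}-\frac{k+k^2(1-s)}{1+s}
=\frac k{1+s}\Big[k\Big(\frac52+\frac{2s+1}2+\frac4{2s+1}\Big)-1\Big]
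\ge\frac k{1+s}\Big[k\Big(\frac52+2\sqrt2\Big)-1\Big].
\]
This is non-negative for $k\ge k_0$.
\end{proof}

\section{From one gap to $N$ particles}\label{sc:N}

We need two known properties of \eqref{eq:dyson}. First, $X_t$ has a density for $t>0$ (see \cite[Section 2.1]{HA21}), so for $x\in W$ any fixed time is almost surely not a collision time. Second, almost surely no two gaps vanish at the same time \cite{AHM25}; triple collisions were excluded earlier in \cite{CL07}. The next lemma is a standard localization.

\begin{lemma}\label{lm:local}
Fix $x\in W$, $1\le i<N$ and $T<\infty$. Let $v_i$ be a unit vector with $An_i=\sqrt{r_i}\,v_i$. On the event that no gap other than the $i$th vanishes in $[0,T]$, the law of $(n_i\cdot X,\,O)$ on $[0,T]$ is absolutely continuous with respect to that of
\[
(Y,\;Uv_i+B^\perp).
\]
Here $(Y,U)$ is the model of Section~\ref{sc:setting} with $r=r_i$ and $Y_0=n_i\cdot x$, and $B^\perp$ is an independent standard Brownian motion in $v_i^\perp$.

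On the event that no gap vanishes in $[0,T]$, the law of $X$ is equivalent to that of Brownian motion from $x$, restricted to paths that stay in $W$.
\end{lemma}

\begin{proof}
Stop when a gap other than the $i$th first becomes at most $\varepsilon$. Until then, the drift in \eqref{eq:dyson} is $kn_i/(n_i\cdot X)$ plus a bounded term, which Girsanov's theorem removes. Non-negative solutions of the Bessel equation are pathwise unique, because $1/y$ is decreasing. So under the new measure, and up to the stopping time, $n_i\cdot X$ is a Bessel process $Y$ and the projection of $X$ onto $n_i^\perp$ is an independent Brownian motion.

For such a process, $O-\sqrt{r_i}(Y-Y_0)v_i$ is a Brownian motion independent of $Y$, with covariance
\[
A(\mathrm{Id}-n_in_i^{\mathsf T})A^{\mathsf T}+\mathrm{Id}-AA^{\mathsf T}=\mathrm{Id}-r_iv_iv_i^{\mathsf T}.
\]
This is the stated decomposition. Letting $\varepsilon\downarrow0$ proves the first claim. For the second, stop when any gap becomes at most $\varepsilon$ and remove the whole drift.
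\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The bounds on $r_c$ are Theorems~\ref{th:upper} and~\ref{th:lower}.

(a) Suppose that $r_i$ is visible and that $\cC_i$ meets $(s,t)$. Only one gap vanishes at a time, so there are rationals $s<s'<t'<t$ such that $\cC_i$ meets $(s',t')$ and no other gap vanishes in $[s',t']$. Fix $i$, $s'$ and $t'$, and apply the Markov property at $s'$, Lemma~\ref{lm:local} and Lemma~\ref{lm:scan}(iii). Almost surely on this event, the increments of $v_i\cdot O$ on $[s',t']$ lie in a fixed Wiener-null set. The countable union over $i$, $s'$ and $t'$ gives the required null set $G_{s,t}$.

(b) Almost surely, the $N-1$ open sets $\{u:\text{all gaps other than the $i$th are positive at time }u\}$ cover $[s,t]$. Hence there is a partition $s=t_0<\dots<t_n=t$, with rational interior points, such that at most one pair collides in each piece. Almost surely no $t_j$ is a collision time. If $\cC^*\cap(s,t)=\emptyset$, then every colliding pair has a hidden value $r_i$. So this event is almost surely covered by countably many events $E_1\cap\dots\cap E_n$, each with a deterministic partition. Here $E_j$ says either that no gap vanishes in $[t_{j-1},t_j]$, or that no gap vanishes there other than a specified one with hidden $r_i$.

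Hidden values are smaller than one by Theorem~\ref{th:upper}. By Lemmas~\ref{lm:local} and~\ref{lm:basic}(ii), for every value of $X_{t_{j-1}}$ in $W$, the conditional law of the increments of $O$ on $[t_{j-1},t_j]$, restricted to $E_j$, is absolutely continuous with respect to $\WW$. By the Markov property, Fubini's theorem and induction on $j$, the same holds for the increments on $[s,t]$ restricted to $E_1\cap\dots\cap E_n$. This proves (b).

By (a) and (b), almost surely $\cC^*$ meets $(s,t)$ if and only if the increments of $O$ on $[s,t]$ lie in $G_{s,t}$. This holds for all rational $s<t$ at once, and determines the closed set $\cC^*\subset(0,\infty)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:one}]
Let $A$ be the coordinate projection onto the labels in $I$, where $I=\{i\}$ in part (a). Then $O=(X_{\cdot,i}-x_i)_{i\in I}$. We have $r_j=1/2$ if $j$ or $j+1$ belongs to $I$, and $r_j=0$ otherwise.

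(a) For $k\le1/10$, Theorem~\ref{th:upper} gives $r_c(k)\le3\pi/20<1/2$. Thus $\cC^*$ is the set of collision times of particle $i$, and Theorem~\ref{th:main}, applied to subintervals of $[0,T]$, gives both claims.

(b) For $k\ge k_0$ all the $r_j$ are hidden by Theorem~\ref{th:lower}. So $\cC^*$ is empty, and the law of $O$ on $[0,T]$ is absolutely continuous with respect to $\WW$. There are no triple collisions, so this law is carried by the set $\Sigma$ of paths for which the particles in $I$ do not meet.

Let $E$ be the event that no collision occurs in $[0,T]$. Given any paths in $\Sigma$, independent Brownian motions for the remaining labels keep the configuration in $W$ with positive probability, because Wiener measure has full support. By the last part of Lemma~\ref{lm:local}, the law of $O$ restricted to $E$ is therefore equivalent to $\WW$ restricted to $\Sigma$. Hence the full law of $O$ is absolutely continuous with respect to its law restricted to $E$. This says that $\PP(E\mid O|_{[0,T]})>0$ almost surely.
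\end{proof}

\section{Concluding remarks}\label{sc:end}

The dimension $1/2-k$ is an affine function on the whole colliding region, yet a single particle behaves in two different ways within it. For $k\le1/10$, its path contains its collision times. For $k_0\le k<1/2$, the last proof shows that its law on a finite interval is equivalent to Wiener measure. The one-particle laws for all these values of $k$ are thus equivalent to each other, and no function of such a path can return the order parameter of \cite{HA21} almost surely for two different values of $k$ in this range.

We have not settled the single-particle problem for $1/10<k<k_0$, and we have not shown that the behavior changes only once in this range. The latter would follow if $r_c$ were strictly increasing in $k$. We also do not know whether $r_c(k)$ itself is visible. By Lemma~\ref{lm:galerkin}, $r_c(k)$ is at least the largest $r$ with $\cE_r\ge0$, and our bounds show that the ratio of these two numbers tends to one as $k\to0$. It would be interesting to know whether they coincide for small $k$. Finally, the proof of Theorem~\ref{th:one}(a) is by contradiction, and it does not give an explicit statistic that locates the collisions.

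\end{document}
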